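# Correcting false negatives in physical maps by covering odd cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two classical problems of physical mapping from data whose only errors are false negatives. *Consecutive-Ones Augmentation* asks for the fewest zeros of a matrix to change to ones so that it has the consecutive-ones property. *Interval Completion* asks for the fewest edges to add to a graph so that it becomes an interval graph. We prove that each optimum equals the minimum number of vertices meeting all odd cycles of an explicit conflict graph. Any such vertex set can be converted in polynomial time into a map of no greater cost. The equality also holds for costs of product form, and it gives an exact integer program with no permutation variables.

As a consequence, both problems have randomized polynomial-time approximation algorithms of ratio $O(\sqrt{\log N})$, where $N$ is the number of zeros or non-edges. For unit costs the ratio is $O(\sqrt{\log (k+2)})$, where $k$ is the optimum. To our knowledge these are the first polylogarithmic ratios for the number of corrections in either problem. Earlier ratios apply to the total size of the corrected data. When a matrix may also contain false positives, we show that the corresponding covering problem has value within a factor 3 of the maximum-likelihood objective, though we give no approximation algorithm for that case.

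**Keywords** Computational biology, physical mapping of chromosomes, consecutive ones property, interval completion, odd cycle transversal, approximation algorithms

## 1 Introduction

A physical map records the order of a set of probes along a chromosome. The order is inferred from a *hybridization matrix*, which has a row for each clone, a column for each probe, and a one wherever the probe was observed on the clone. Without experimental error, the true order makes the ones of every row consecutive. With error, one seeks the order that needs the least correction [4].

Christof and Kececioglu [9] treat equal-length clones hybridized against a nonoverlapping subset of themselves. They write the correction problem as an integer program whose variables are just matrix entries. The probe order never appears: it is enough to destroy certain stars and cycles in the data. This works because a clone meets at most two probes. For the same reason, an optimal correction in their model never declares a false negative.

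Once a clone may span many probes, false negatives leave visible holes in its row, and a new difficulty appears. Changing a zero to a one can create obstructions that were not in the data, and repairing these can create more. So one would expect that meeting the obstructions already present gives only a lower bound on the number of errors.

We show that, for a suitable family of obstructions, this lower bound is exact. The obstructions are the odd cycles of a graph on the zeros of the matrix. A set of zeros that meets them need not be a valid correction, but it can always be exchanged for a valid correction of no greater cost. The same holds when clones are compared with each other, so that the corrected data must form an interval graph.

Algorithms for odd cycle transversal therefore apply to both problems. In particular, if the data can be explained by $k$ false negatives, then a map with $O(k\sqrt{\log(k+2)})$ false negatives can be found in randomized polynomial time, however large the library is.

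**Related work** Consecutive-Ones Augmentation is NP-hard [7]. Veldhorst [25] studied heuristics for it, and Pfetsch, Rinaldi and Ventura [21] give a polyhedral study and a branch-and-cut algorithm.

For Interval Completion, approximation algorithms have addressed the *total* number of edges in the completed graph. The ratio was reduced from $O(\log^2 n)$ by Ravi, Agrawal and Klein [24], to $O(\log n)$ by Rao and Richa [23], and then to $O(\sqrt{\log n}\log\log n)$ [8, 12]. Such a guarantee allows more corrections than there are observed overlaps, even when the data contain a single error. A ratio for the number of *added* edges implies the same ratio for the total, so our result also removes the $\log\log n$ factor from that bound.

Constant ratios are unlikely. Under the Small Set Expansion hypothesis they are impossible for Interval Completion [27] and for minimum linear arrangement [22]. Linear arrangement is, up to an additive term, Augmentation with two ones per row. A recent preprint on linear arrangement [28] also draws on two of our tools [1, 2]. We have not compared the arguments, and we claim no novelty for that special case.

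Interval Completion is fixed-parameter tractable [26], even in subexponential time [6], and a polynomial kernel has recently been announced [29]. Augmentation with two ones per row and distinct rows is treated by Gutin, Rafiey, Szeider and Yeo [15].

Both ingredients of our proof have precedents. The error-free case of our equality corresponds to McConnell's odd-cycle certificate for the consecutive-ones property [20], and to the characterization of interval graphs by invertible pairs due to Feder, Hell, Huang and Rafiey [11]. Our rounding step is quicksort on a tournament [2]. The cancellation behind it appears in the work of Ailon and Mohri on ranking [3], and in the proof by Ambühl and Mastrolilli [5], building on Correa and Schulz [10], that precedence-constrained single-machine scheduling is a vertex cover problem. Our contribution is to combine these ideas into an exact description of the number of errors, and to derive its consequences.

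**Plan of the paper** Section 2 defines the problems. Section 3 gives the integer program and states that it is exact. Section 4 discusses separation and the strength of the relaxation. Section 5 proves exactness by constructing a map from a solution of the program. Section 6 does the same for Interval Completion. Section 7 derives the algorithms, and Section 8 admits false positives. The Appendix contains two deferred proofs.

## 2 The problem

Let $H$ be an $m\times n$ hybridization matrix with probe set $V$, and let $S_i\subseteq V$ be the set of probes observed on clone $i$. Rows without ones need no correction, so we assume every $S_i$ is nonempty.

Given an order $\pi$ of $V$, the *span* of $S_i$ is the shortest interval of $\pi$ that contains it. Let $F_i(\pi)$ be the set of probes in this span that are not in $S_i$. If there are no false positives, these are the entries of row $i$ that $\pi$ forces to be false negatives.

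Suppose each true hybridization of clone $i$ is missed independently with probability $\eta_i$. Maximizing the likelihood over orders and corrected matrices then amounts to minimizing $\sum_i \ln(1/\eta_i)\,|F_i(\pi)|$. We allow weights on probes as well. Throughout, weights are positive rationals, and $u(X)$ denotes $\sum_{b\in X}u_b$.

**Definition 1 (Consecutive-Ones Augmentation)** Given $H$, clone weights $w_i$ and probe weights $u_b$, find an order $\pi$ that minimizes
$$f(\pi) \;:=\; \sum_i w_i\,u(F_i(\pi)).$$
Thus changing the zero at entry $(i,b)$ costs $w_iu_b$. □

When every clone is tested against every other, the data form a graph.

**Definition 2 (Interval Completion)** Given a graph $G=(V,E)$ and vertex weights $u_a$, add edges of minimum total cost so that $G$ becomes an interval graph, where adding $ab$ costs $u_au_b$. □

We speak of *unit costs* when all weights are 1. Some restriction on the costs is necessary. If each zero may have cost 0 or 1 independently, then deciding whether the optimum is zero is the consecutive-ones sandwich problem, which is NP-complete [14].

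## 3 An integer programming formulation

A *signed graph* is a multigraph in which every edge is positive or negative. A cycle is *odd* if it has an odd number of negative edges. Two parallel edges of opposite sign form an odd cycle. A *cover* is a set of vertices that meets every odd cycle.

A labeling of vertices by L and R is *consistent* if positive edges join equal labels and negative edges join different labels. A signed graph has a consistent labeling exactly when it has no odd cycle [16]. To find one, propagate labels along a spanning forest.

**Definition 3** The *conflict graph* $\Sigma(H)$ has a vertex for each zero $(i,b)$ of $H$, with cost $w_iu_b$. Each $2\times2$ submatrix that has exactly one zero in each row gives an edge between its two zeros. The edge is positive if the zeros lie in the same column, and negative otherwise. □

Up to exchanging columns, the two cases are
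$$\begin{pmatrix}1&0\\1&0\end{pmatrix}\ \text{(positive)},\qquad\qquad \begin{pmatrix}1&0\\0&1\end{pmatrix}\ \text{(negative)}.$$

Our integer program has a variable $y_{ib}\in\{0,1\}$ for each zero. It minimizes $\sum w_iu_b\,y_{ib}$ subject to the *odd-cycle inequalities*
$$\sum_{(i,b)\in C} y_{ib}\;\ge\;1,\qquad\text{for every odd cycle } C \text{ of }\Sigma(H). \tag{1}$$
Its feasible solutions are the covers.

**Lemma 1** *For every order $\pi$, the set $Y_\pi=\{(i,b): b\in F_i(\pi)\}$ is a cover of cost $f(\pi)$.*

**Proof** Label each remaining zero $(i,b)$ by L if $b$ precedes the span of $S_i$, and by R if it follows the span. For any $a\in S_i$, the label is R exactly when $a$ precedes $b$.

A positive edge joins $(i,b)$ and $(j,b)$, where $S_i$ and $S_j$ share a probe $a$. Both labels record the order of $a$ and $b$, so they agree. A negative edge joins $(i,b)$ and $(j,a)$, where $a\in S_i$ and $b\in S_j$. The first label is R exactly when $a$ precedes $b$, and the second exactly when $b$ precedes $a$, so they differ. The labeling is therefore consistent. □

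Changing the entries of a cover to ones does not always give a map. For instance, the rows $\{a,b\}$, $\{b,c\}$, $\{a\}$ have no odd cycle, so every set of zeros is a cover. Yet adding $c$ to the third row destroys the consecutive-ones property. The program is nevertheless exact.

**Theorem 1** *The optimum of Consecutive-Ones Augmentation equals the minimum cost of a cover of $\Sigma(H)$. Moreover, let $Y$ be any cover, and let $Y_i=\{b:(i,b)\in Y\}$.*

*(i) An order $\pi$ with $f(\pi)$ at most the cost of $Y$ can be computed in deterministic polynomial time.*

*(ii) There is a random order $\pi$ with $\mathrm{E}\,u(F_i(\pi))\le u(Y_i)$ for every clone $i$.*

We prove this in Section 5.

## 4 Separation

Inequalities (1) can be separated by the usual shortest-path method. Given a fractional solution $y\ge0$, make two copies $v^{\mathrm L}$ and $v^{\mathrm R}$ of each vertex $v$. A positive edge joins copies with the same superscript, and a negative edge joins copies with different superscripts. Entering either copy of $v$ costs $y_v$.

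A path from $v^{\mathrm L}$ to $v^{\mathrm R}$ corresponds to a closed walk with an odd number of negative edges. Such a walk contains an odd cycle of no greater length, and every odd cycle gives such a path. Hence some inequality is violated exactly when, for some $v$, the shortest such path has length less than 1.

The resulting linear program, like the corresponding one for the graph of Section 6, gives a lower bound within a logarithmic factor of the optimum. This follows from exactness and the next lemma, a standard region-growing bound [13] that we prove in the Appendix.

**Lemma 2** *In a signed graph with $N\ge1$ vertices and nonnegative vertex costs, let $y\ge0$ satisfy all odd-cycle inequalities. Then some cover costs at most $3\ln(4N)$ times the cost of $y$.*

## 5 Constructing a feasible solution

We first turn a cover into a tournament on the probes, and then sort the tournament.

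For a tournament $T$ on $V$ and a nonempty set $S\subseteq V$, define
$$\mathrm{Out}_T(S):=\{b\notin S: s\to b\text{ for all }s\in S\},\qquad \mathrm{In}_T(S):=\{b\notin S: b\to s\text{ for all }s\in S\}.$$
These two sets are disjoint. We identify an order $\pi$ with the transitive tournament whose arcs point forward. Then $\mathrm{In}_\pi(S)$ and $\mathrm{Out}_\pi(S)$ are the elements before and after the span of $S$.

The sorting procedure maintains a tournament and an ordered partition of $V$ into *blocks*, such that all arcs between blocks point forward. Initially there is a single block. A *pivot step* takes a block $W$ with at least two elements and a pivot $p\in W$, and replaces $W$ by
$$W^-=\{a\in W:a\to p\},\qquad \{p\},\qquad W^+=\{a\in W:p\to a\},$$
in this order, omitting empty parts. It then reverses every arc from $W^+$ to $W^-$. Call the resulting tournament $T^p$. After fewer than $n$ steps all blocks are singletons, and we have an order.

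**Lemma 3** *For every block $W$ and every nonempty $S\subseteq V$,*
$$\sum_{p\in W}\frac{u_p}{u(W)}\;u(\mathrm{Out}_{T^p}(S))\;\ge\;u(\mathrm{Out}_T(S)).$$
*The same holds with $\mathrm{In}$ in place of $\mathrm{Out}$.*

**Proof** Let $B=\mathrm{Out}_T(S)$ and $A=V\setminus B$. Call an arc $b\to a$ with $b\in B$ and $a\in A$ a *return arc*.

Every return arc lies inside a block. Indeed, $a\notin S$, because all of $S$ points to $b$. Since also $a\notin B$, there is an $s\in S$ with $a\to s$. Then $b\to a\to s\to b$ is a directed triangle, and a directed cycle cannot leave a block.

Suppose $p\in W\cap B$. All of $S$ points to $p$, so $S$ lies in $W^-$ and earlier blocks. No arc leaving an element of $S$ is reversed, so $B\subseteq \mathrm{Out}_{T^p}(S)$. For each return arc $p\to a$, the element $a$ lies in $W^+$, and so it joins $\mathrm{Out}_{T^p}(S)$. The weight of the set therefore increases by at least $\sum u_a$, summed over the return arcs $p\to a$.

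Suppose $p\in W\cap A$. An element $b\in B$ can leave the set only if an arc entering $b$ is reversed. This requires $b\in W^-$, in which case $b\to p$ is a return arc. The weight therefore decreases by at most $\sum u_b$, summed over the return arcs $b\to p$.

Multiply these estimates by $u_p$ and sum over $p\in W$. Each return arc $b\to a$ inside $W$ contributes $+u_bu_a$ when $p=b$, and $-u_au_b$ when $p=a$. The total is zero, which proves the inequality. The statement for In follows by reversing all arcs and the order of the blocks. □

**Lemma 4** *Let $T$ be a tournament on $V$.*

*(i) If each pivot is drawn from its block with probability proportional to $u$, then the final order $\pi$ satisfies, for all nonempty $S$,*
$$\mathrm E\,u(\mathrm{Out}_\pi(S))\ge u(\mathrm{Out}_T(S))\quad\text{and}\quad \mathrm E\,u(\mathrm{In}_\pi(S))\ge u(\mathrm{In}_T(S)).$$

*(ii) Let $\Phi$ be a given nonnegative linear combination of terms $u(\mathrm{Out}(S))$ and $u(\mathrm{In}(S))$. An order $\pi$ with $\Phi(\pi)\ge\Phi(T)$ can be computed in deterministic polynomial time.*

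**Proof** For (i), apply Lemma 3 at each step. For (ii), Lemma 3 shows that every block with at least two elements contains a pivot that does not decrease $\Phi$. Try them all. □

**Proof of Theorem 1** Take a consistent labeling of $\Sigma(H)-Y$. For each labeled zero $(i,b)$ and each $a\in S_i$, prescribe the arc $a\to b$ if the label is R, and the arc $b\to a$ if it is L.

No pair $\{a,b\}$ receives both directions. Its prescriptions come from zeros of two kinds: entries $(i,b)$ with $a\in S_i$, and entries $(j,a)$ with $b\in S_j$. Two zeros of the same kind are joined by a positive edge. They have equal labels and prescribe the same arc. Two zeros of different kinds are joined by a negative edge. They have different labels, and again prescribe the same arc.

Orient the remaining pairs arbitrarily to obtain a tournament $T$. Every labeled zero of row $i$ lies in $\mathrm{In}_T(S_i)\cup\mathrm{Out}_T(S_i)$, so
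$$u(\mathrm{In}_T(S_i))+u(\mathrm{Out}_T(S_i))\;\ge\;u(V\setminus S_i)-u(Y_i). \tag{2}$$
For an order $\pi$, on the other hand,
$$u(\mathrm{In}_\pi(S_i))+u(\mathrm{Out}_\pi(S_i))\;=\;u(V\setminus S_i)-u(F_i(\pi)). \tag{3}$$
Part (ii) follows from (2), (3) and Lemma 4(i). Part (i) follows from Lemma 4(ii) with
$$\Phi=\sum_i w_i\bigl(u(\mathrm{In}(S_i))+u(\mathrm{Out}(S_i))\bigr).$$
Together with Lemma 1, part (i) shows that the two optima are equal. □

## 6 Interval completion

Let $G=(V,E)$ be a graph. Write $a\simeq a'$ if $a$ and $a'$ are equal or adjacent, and let $N[a]=\{a':a'\simeq a\}$. Call two ordered non-edges $(a,b)$ and $(a',b')$ *coupled* if $a\simeq a'$ and $b\simeq b'$. Note that $(a,b)$ is never coupled with $(b,a)$.

**Definition 4** Fix a reference direction for each non-edge of $G$. The *conflict graph* $\Sigma(G)$ has a vertex for each non-edge $\{a,b\}$, with cost $u_au_b$. Any two distinct coupled ordered non-edges give an edge between their underlying non-edges. This edge is positive if both or neither are in the reference direction, and negative otherwise. □

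Read the label R as the reference direction and L as its reverse. Then $Y$ is a cover exactly when the non-edges outside $Y$ have an orientation $\prec$ such that
$$a\prec b\iff a'\prec b',\qquad\text{for all coupled }(a,b),\,(a',b')\text{ outside }Y. \tag{4}$$

**Theorem 2** *The optimum of Interval Completion equals the minimum cost of a cover of $\Sigma(G)$. From any cover, an interval completion of no greater cost can be computed in deterministic polynomial time.*

**Proof** Suppose that adding the edge set $Y$ gives an interval graph, with intervals $[\ell_a,r_a]$. Orient each remaining non-edge from left to right. If (4) failed, there would be coupled pairs with $a\prec b$ and $b'\prec a'$. This would give
$$r_a<\ell_b\le r_{b'}<\ell_{a'}\le r_a,$$
which is impossible. So $Y$ is a cover.

Conversely, let $Y$ be a cover, and let $\prec$ satisfy (4). Whenever $a\prec b$, prescribe the arc $c\to b$ for every $c\in N[a]$. Here $c\ne b$, since $b\notin N[a]$.

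Suppose both $c\to b$ and $b\to c$ were prescribed. Then there would be vertices $a\simeq c$ and $d\simeq b$ with $a\prec b$ and $d\prec c$. The ordered non-edges $(a,b)$ and $(c,d)$ are coupled, so (4) gives $c\prec d$, a contradiction. Hence the prescribed arcs extend to a tournament $T$.

Define
$$\Phi=\sum_{a\in V}u_a\,u(\mathrm{Out}(N[a])),$$
and let $D$ be the total cost of all non-edges of $G$. If $a\prec b$, then $b\in\mathrm{Out}_T(N[a])$. Therefore $\Phi(T)\ge D-\mathrm{cost}(Y)$. By Lemma 4(ii) we can compute an order $\pi$ with $\Phi(\pi)\ge D-\mathrm{cost}(Y)$.

Let $\pi(a)$ be the position of $a$, and give $a$ the interval
$$I_a=\Bigl[\pi(a),\ \max_{c\in N[a]}\pi(c)\Bigr].$$
For every edge of $G$, the interval of the earlier end contains the position of the later end. So these intervals define a supergraph of $G$.

When $a$ precedes $b$, the intervals $I_a$ and $I_b$ are disjoint exactly when $b\in\mathrm{Out}_\pi(N[a])$. The non-edges of the supergraph therefore have total cost $\Phi(\pi)$. The added edges cost $D-\Phi(\pi)\le\mathrm{cost}(Y)$. □

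## 7 Algorithmic results

Let $N$ be the number of vertices of the conflict graph. Thus $N\le mn$ for a matrix, and $N\le\binom n2$ for a graph on $n$ vertices. We assume $N\ge2$. The randomized approximation algorithms below always return a feasible solution, and attain the stated ratio with high probability.

### 7.1 Approximation

We use the theorem of Agarwal, Charikar, Makarychev and Makarychev [1]. For a 2CNF formula with $q$ variables and nonnegative clause weights, it gives a randomized polynomial-time algorithm that finds an assignment whose unsatisfied weight is $O(\sqrt{\log q})$ times the minimum.

**Theorem 3** *Consecutive-Ones Augmentation and Interval Completion, with the costs of Definitions 1 and 2, have randomized polynomial-time approximation algorithms of ratio $O(\sqrt{\log N})$. For unit costs, the ratio can be made $O(\sqrt{\log(k+2)})$, where $k$ is the optimum.*

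**Proof** By Theorems 1 and 2, it suffices to approximate a minimum cover. For each vertex $v$ of the conflict graph, introduce Boolean variables $L_v$ and $R_v$. Impose the following *hard* clauses:

- for each vertex $v$, the clause $\neg L_v\vee\neg R_v$;
- for each positive edge $vv'$, the clauses $\neg L_v\vee\neg R_{v'}$ and $\neg R_v\vee\neg L_{v'}$;
- for each negative edge $vv'$, the clauses $\neg L_v\vee\neg L_{v'}$ and $\neg R_v\vee\neg R_{v'}$.

For each $v$, also add the *soft* clause $L_v\vee R_v$, weighted by the cost of $v$.

An assignment that satisfies the hard clauses is a consistent labeling of a subset of the vertices. The unlabeled vertices form a cover, whose cost is the unsatisfied weight. Every cover arises in this way. Give each hard clause a weight greater than the approximation ratio times the total soft weight. Then an assignment within that ratio satisfies all hard clauses. The formula has $2N$ variables, which gives the first bound.

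The bound for unit costs is Lemma 5 of the Appendix. □

### 7.2 Exact solution

**Theorem 4** *For unit costs, both problems can be solved in time $2.3146^k$ times a polynomial in the input size, where $k$ is the optimum. Their decision versions, parameterized by the number of corrections allowed, have randomized polynomial kernels.*

**Proof** Subdivide each positive edge of the conflict graph once, and forget the signs. Odd cycles of the signed graph correspond to cycles of odd length in the new graph. In an odd cycle transversal, a subdividing vertex can be replaced by either of its neighbors. So the minimum size of an odd cycle transversal is $k$.

Such a transversal can be found in the stated time [19], and Theorems 1 and 2 convert it into a map. Odd Cycle Transversal also has a randomized polynomial kernel [17]. Both of our decision problems are NP-complete, so the kernel can be translated back with polynomial growth. □

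For Interval Completion this running time does not improve on [6]. The interest of Theorem 4 lies in the matrix problem, where the number of ones per row is unrestricted.

## 8 False positives

Now let each entry of $H$ be corrupted independently, with false positive probability $\rho<1/2$ and false negative probability $\eta<1/2$. A solution consists of an order of the probes and an interval, possibly empty, for each clone. If it declares $n_\rho$ false positives and $n_\eta$ false negatives, its cost in the likelihood objective of [9] is
$$c_\rho n_\rho+c_\eta n_\eta,\qquad\text{where } c_\rho=\ln\frac{1-\eta}{\rho},\quad c_\eta=\ln\frac{1-\rho}{\eta}.$$
Let OPT be the minimum of this cost.

Say that an odd cycle of $\Sigma(H)$ *uses* all four entries of each $2\times 2$ submatrix that defines one of its edges. Let $\tau$ be the minimum cost of a set of entries that includes an entry used by each odd cycle, where a one costs $c_\rho$ and a zero costs $c_\eta$.

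**Theorem 5** *For all positive costs $c_\rho$ and $c_\eta$, we have $\tau\le\mathrm{OPT}\le3\tau$. If $c_\rho\ge c_\eta$, then $\mathrm{OPT}\le2\tau$.*

**Proof** Given a solution, label each uncorrected zero by the side of its clone's interval on which it lies. If the interval is empty, label it arbitrarily. As in Lemma 1, every edge whose four entries are uncorrected is consistent with this labeling. So each odd cycle uses a corrected entry, and $\tau\le\mathrm{OPT}$.

Conversely, suppose a set $Z$ of ones and a set $Y$ of zeros attain $\tau$. Delete from $\Sigma(H)$ the vertices in $Y$ and the edges whose submatrix meets $Z$. Label the rest consistently. In row $i$, let

- $K_i$ be the probes of its ones outside $Z$;
- $L_i$ and $R_i$ be the probes of its zeros labeled L and R;
- $X_i$ be the probes of its entries in $Y\cup Z$.

Prescribe arcs from all of $L_i$ to all of $K_i$, and from all of $K_i$ to all of $R_i$. As in the proof of Theorem 1, these extend to a tournament. Sort it with uniformly random pivots. A row with $K_i=\emptyset$ receives the empty interval, and we consider the other rows.

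Suppose $c_\rho\ge c_\eta$. Give row $i$ the span of $K_i$. By Lemma 4(i), this span contains in expectation at most $|X_i|$ probes outside $K_i$. The expected cost is at most $c_\rho|Z|+c_\eta(|Y|+|Z|)\le2\tau$.

Suppose $c_\rho<c_\eta$. We choose for row $i$ an interval that avoids $L_i\cup R_i$ and omits in expectation at most $2|X_i|$ probes of $K_i$. Pivots from $L_i\cup R_i$ keep $K_i$ in one block. Consider the first pivot $p$ in that block that belongs to $K_i\cup X_i$, regarding a singleton block as its own pivot.

The probability that $p\in X_i$ is at most $|X_i|/|K_i|$. In that event, use the empty interval. This contributes at most $|X_i|$ to the expected number of omitted probes.

If $p\in K_i$, then $W^+$ contains no probe of $L_i$, and $W^-$ contains no probe of $R_i$. Take the maximal interval around $p$ that lies in $W$ and avoids $L_i\cup R_i$. If $R_i\cap W^+$ is empty, nothing in $W^+$ is omitted. Otherwise, apply Lemma 4(i) to the tournament on $W^+$ and the set $R_i\cap W^+$. In expectation, at least $|K_i\cap W^+|$ probes of $W^+$ precede this whole set. All but at most $|X_i\cap W^+|$ of those probes belong to $K_i$. So at most $|X_i\cap W^+|$ probes of $K_i\cap W^+$ are omitted in expectation. The argument for $W^-$ is symmetric, and the two sides together contribute at most $|X_i|$.

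All false negatives of this solution lie in $Y$. Its expected cost is therefore at most
$$c_\eta|Y|+c_\rho\bigl(|Z|+2(|Y|+|Z|)\bigr)\;\le\;3\tau. \qquad\square$$

## 9 Conclusion

When the only errors are false negatives and the costs have product form, finding an optimal physical map is exactly a problem of covering the odd cycles present in the data. This holds both for clone-probe matrices and for clone overlap graphs. It gives an integer program on the observed entries alone, with polynomial-time separation. For unit costs, it also gives an approximation ratio that depends only on the number of errors.

**Further research** Theorem 5 does not by itself yield an approximation algorithm. A single one of $H$ is used by many edges of the conflict graph, so the covering problem with false positives is not an ordinary odd cycle transversal. It would be interesting to know whether the ratio $O(\sqrt{\log N})$ can be attained for all error rates.

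Another question concerns probes that may overlap, with clones tested only against probes. Untested pairs then have cost zero. The costs lose their product form, and Lemma 3 no longer applies directly. Finally, we have not tested inequalities (1) in a branch-and-cut code.

## A Properties of covers

**Proof of Lemma 2** Let $\beta=2\ln(4N)$, and measure a path by the sum of $y$ over its vertices. Repeat the following until no vertices remain.

Choose a remaining vertex $c$, and draw a radius $r$ from the exponential distribution of rate $\beta$. Let $d(v)$ be the length of a shortest path from $c$ to $v$ in the remaining graph, including both ends. Remove all vertices with $d(v)-y_v\le r$, which includes $c$. Among the removed vertices, those with $d(v)<r$ form a *ball*, and the others are added to $Y$.

Given that $v$ is removed in a round, memorylessness shows that it is added to $Y$ with probability at most $1-e^{-\beta y_v}\le\beta y_v$. So the expected cost of $Y$ is at most $\beta$ times the cost of $y$. Every remaining neighbor of a ball is removed with it, so no edge joins two different balls.

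All radii are less than $1/2$ with probability at least $1-Ne^{-\beta/2}=3/4$. In that event, label each ball by propagation along its shortest-path tree. An inconsistent edge would close an odd cycle within two tree paths. That cycle would have length less than 1, contrary to the assumption on $y$. So $Y$ is a cover. Its expected cost, conditioned on this event, is at most $\frac43\beta\le3\ln(4N)$ times the cost of $y$. □

The last lemma uses the cut-covering theorem of Kratsch and Wahlström [18]. Given a graph $\Gamma$ and a set $Q$ of terminals, one can compute in randomized polynomial time a set $Z$ of $O(|Q|^3)$ vertices such that, with high probability, the following holds. For all $A,B,D\subseteq Q$, the set $Z$ contains a minimum vertex cut between $A$ and $B$ in $\Gamma-D$. Cuts may contain terminals. We apply this theorem in the way that is customary for kernels.

**Lemma 5** *If a signed graph $\Sigma$ has a minimum cover of size $k$, then a cover of size $O(k\sqrt{\log(k+2)})$ can be found with high probability in randomized polynomial time.*

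**Proof** Let $X$ be any nonempty cover. We show how to find a cover of size at most $Ck\sqrt{\log(|X|+2)}$, for an absolute constant $C$.

Reversing the signs of all edges at one vertex does not change which cycles are odd. Doing this at each vertex labeled R in a consistent labeling of $\Sigma-X$, we may assume that all edges of $\Sigma-X$ are positive.

Form an unsigned graph $\Gamma$ from $\Sigma-X$ by adding two terminals $x^+$ and $x^-$ for each $x\in X$. Join $x^+$ to the positive neighbors of $x$ outside $X$, and $x^-$ to its negative neighbors outside $X$. Compute $Z$ for these terminals. Let $U$ consist of $X$ and the nonterminals of $Z$, so that $|U|=O(|X|^3)$.

We claim that $U$ contains a minimum cover. Take a minimum cover $Y^*$ and a consistent labeling of $\Sigma-Y^*$. For $x\in X\setminus Y^*$, give $x^+$ the label of $x$, and give $x^-$ the opposite label. Let $A$ and $B$ be the terminals labeled L and R, and let $D$ be the other terminals. Every edge of $\Gamma$ with two labeled ends joins equal labels. Hence $Y^*\setminus X$ separates $A$ from $B$ in $\Gamma-D$. So $Z$ contains such a cut $K$ with $|K|\le|Y^*\setminus X|$.

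Let $Y$ be the union of $X\cap Y^*$ and $K$, with each terminal replaced by its original vertex. Then $Y\subseteq U$ and $|Y|\le k$. Keep the old labels on $X\setminus Y$. Label a vertex outside $X\cup Y$ by L if it is reachable from $A\setminus K$ in $\Gamma-D-K$, and by R otherwise. This labeling is consistent:

- edges inside $X\setminus Y$ were consistent already;
- an edge outside $X\cup Y$ is positive, and both or neither of its ends are reachable;
- for $x\in X\setminus Y$, neither terminal of $x$ lies in $K$, and each surviving neighbor of such a terminal receives that terminal's label.

So $Y$ is a cover, which proves the claim.

Next, eliminate the vertices outside $U$. Each component of $\Sigma-U$ has only positive edges, so it must receive a single label. For every two edges that join the same component to vertices $v,v'\in U$, add an edge $vv'$ whose sign is the product of their signs. Loops are allowed, and a negative loop forces its vertex into the cover. Then delete the components.

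The covers of the resulting signed graph are exactly the covers of $\Sigma$ contained in $U$. The 2CNF formula of Section 7.1 for this graph has $O(|X|^3)$ variables, and it yields a cover of size at most $Ck\sqrt{\log(|X|+2)}$.

Start with $X$ equal to the whole vertex set, and repeat as long as the cover shrinks and is nonempty. There are at most as many rounds as vertices, and the failure probability of each round can be made small by repetition. At termination $|X|\le Ck\sqrt{\log(|X|+2)}$, which implies $|X|=O(k\sqrt{\log(k+2)})$. □
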